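\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\CM}{\mathsf{CM}}
\newcommand{\T}{\mathcal{T}}

\title{Optimal protocols for arbitrary repeated coordination games:\\ characterizations and PSPACE-completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuusisto and R\"onnholm solved the two-player choice matching games and asked for a characterization of the optimal expected and guaranteed coordination times in all repeated win-lose coordination games. We determine the complexity of this problem. Already for two players and an explicit $0/1$ matrix, it is PSPACE-complete to compute the optimal guaranteed time, and to compute the optimal expected time to a number of digits given in unary. It is PSPACE-hard to decide whether the protocol with optimal expected time is unique. Without any complexity assumption, we exhibit a two-player game whose optimal expected time is not expressible by radicals.

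On the positive side, we characterize both optimal times, for any number of players, by equations over groups of symmetries, and we give a direct criterion for when coordination can be guaranteed. Whenever two players with at most $m$ choices each can guarantee coordination, they can do so in $\lceil m/2\rceil$ rounds. Choice matching games attain this bound.
\end{abstract}

\section{Introduction}

In a win-lose coordination game (WLC-game), the players choose simultaneously, and either all of them win or all of them lose. The game is repeated, with earlier choices visible, until the first win. The players have no common names for the choices or for each other. They follow a common \emph{structural protocol}, which must respect every symmetry of the game and its history. A protocol is judged by its expected coordination time (ECT) or by its guaranteed coordination time (GCT).

For an example, let two players each pick one of $r$ rows, winning if the rows differ. They fail in the first round with probability $1/r$. A failure leaves the two players as symmetric as before, but it singles out a row. If this game is part of a larger one, that row may open a better way to win in a second part. Failing there may open a third part, and so on. We will show that such chains of failures can evaluate quantified Boolean formulas.

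Kuusisto and R\"onnholm \cite{KR} found the optimal protocols for the two-player choice matching games $\CM_m$ and decided when they are unique. They also found the greatest optimal ECT among two-player games of each size; it is always less than $3$. Their paper ends by asking for complete characterizations of the optimal ECT and GCT of an arbitrary WLC-game in terms of its structure. This is the problem we study.

\paragraph{Our contributions.}
Our main result is the following. Here $m$ is the larger dimension of the matrix of the game.

\medskip\noindent\textbf{Theorem.}
{\itshape For two-player WLC-games given by their $0/1$ matrices:
\begin{enumerate}
\item[(a)] Computing the optimal ECT with error at most $2^{-k}$, for $k$ given in unary, is PSPACE-hard and can be done in polynomial space.
\item[(b)] It is PSPACE-hard to decide whether there is a uniquely ECT-optimal protocol, and to decide whether some ECT-optimal protocol uses a given choice in round one.
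\item[(c)] Deciding whether the optimal GCT is at most a given number is PSPACE-complete. For some $\delta>0$, approximating it within a factor $m^\delta$ is PSPACE-hard.
\item[(d)] Deciding whether the optimal GCT is finite is coNP-complete.
\end{enumerate}}

Thus, although two players can always coordinate in fewer than three rounds on average, their optimal first move can encode an arbitrary polynomial-space computation. The hardness in (a) uses exponentially small errors, and we make no claim about constant errors.

The theorem limits the form that an answer to the question of \cite{KR} can take. Unless PSPACE equals the polynomial hierarchy PH, no characterization of the optimal times can be evaluated in PH. Under the same assumption, the games with a uniquely ECT-optimal protocol are not definable even in second-order logic (Corollary~\ref{cor:so}). There is also an unconditional limit. All values found in \cite{KR} are expressible by square roots, but we give a two-player game whose optimal ECT is not expressible by radicals (Proposition~\ref{prop:radical}).

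Within these limits we give complete characterizations. For any number of players, the optimal times are the unique solutions of equations over groups of symmetries (Theorem~\ref{thm:eq}). Coordination can be guaranteed exactly when the game has no group of symmetries of a kind that we call an obstruction (Theorem~\ref{thm:finite}). Finally, choice matching games turn out to be extremal in the worst case too: the greatest finite optimal GCT among two-player games with at most $m$ choices per player is $\lceil m/2\rceil$ (Theorem~\ref{thm:half}).

\paragraph{Related work.}
Optimal symmetric play in repeated coordination games was introduced by Crawford and Haller \cite{CH}. WLC-games and structural protocols come from \cite{GKR1}, and guaranteed coordination under repetition is studied in \cite{GKR2} and \cite{KR}. Theorem~\ref{thm:eq} is standard dynamic programming adapted to this setting. One direction of Theorem~\ref{thm:finite} extends the argument of \cite{KR} for $\CM_m$ with even $m$; the idea that a symmetry can persist forever is also familiar from anonymous networks \cite{Ang}.

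The closest complexity results that we know concern a single round. Tewolde et al.\ \cite{Tew} relate the symmetries of a game to graph isomorphism, and show that finding an equilibrium respecting given symmetries is CLS-complete in team games. Maximizing the one-round winning probability of two players using the same distribution is NP-hard by the Motzkin--Straus theorem \cite{MS}. Part (d) resembles Lubiw's theorem on fixed-point-free automorphisms \cite{Lub}. Sequential decisions against chance are a classical source of PSPACE-hardness \cite{Pap}. In our setting, however, the same matrix is played in every round and nothing is hidden, so the only state available to a reduction is the group of surviving symmetries.

\paragraph{Techniques used.}
All our reductions use one construction, which turns a system of local tests into a game assembled from choice matching games and their complements. Assignments to the variables of the tests become symmetries that exchange the players. As in the graphs of Cai, F\"urer and Immerman \cite{CFI}, parities are visible while individual labels are not.

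The optimal GCT of this game equals the length of a query game. That query game is a variant of the one for resolution depth, which is known to be PSPACE-hard to compute up to any additive constant \cite{CLNV}. Our adversary, who pretends that a large tree fits into a few records, is inspired by \cite{AM}.

For the ECT we must control all mixed protocols exactly, since the differences that matter are exponentially small. We use a first-order optimality condition, an instance of the principle that optimal symmetric strategies are equilibria \cite{Emm}. It forces every optimal protocol to follow the intended chain of failures.

\section{Preliminaries}

We use the model of \cite{KR}, with renamings written as single maps.

\begin{definition}
An $n$-player \textbf{WLC-game} is a structure $G=(A,C_1,\dots,C_n,W)$. The non-empty sets $C_i$ partition the finite set $A$ of \textbf{choices}, and $W\subseteq C_1\times\dots\times C_n$ is the set of \textbf{winning profiles}. Every choice is required to occur in a winning profile. We identify a profile with the set of its entries. The game $\CM^n_m$ has $C_i=\{i\}\times[m]$, and a profile wins if its entries lie in one row, that is, have equal second components. We write $\CM_m=\CM_m^2$.
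\end{definition}

A two-player game is a bipartite graph, and we call the entries of a winning profile adjacent.

\begin{definition}
A \textbf{stage} $S$ is a finite sequence of losing profiles, and $Sp$ is $S$ followed by $p$. A \textbf{renaming} from $(G,S)$ to $(G',S')$, where $S$ and $S'$ have equal length, is a bijection between the sets of choices with the following properties. It maps the sets $C_i$ onto the sets $C'_j$ in some order, it maps $W$ onto $W'$, and it maps each profile of $S$ onto the corresponding profile of $S'$. The renamings from $(G,S)$ to itself form the group $\Gamma(S)$. In a two-player game, a renaming that exchanges $C_1$ and $C_2$ is a \textbf{swap}.
\end{definition}

For a group $H$ of renamings, let $H_p$ be the stabilizer of the profile $p$ as a set, so that $\Gamma(Sp)=\Gamma(S)_p$. Let $\Delta(H)$ be the set of $H$-invariant functions $f\colon A\to[0,1]$ that sum to $1$ on each $C_i$. The players sample independently, so a profile $p$ has probability $f(p)=\prod_{c\in p}f(c)$. A choice $c$ is \textbf{used} by $f$ if $f(c)>0$.

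\begin{definition}
A \textbf{strategy} for $G$ assigns some $f_S\in\Delta(\Gamma(S))$ to each stage $S$. A (structural) \textbf{protocol} gives a strategy for each game, in such a way that $f_{S'}(\gamma c)=f_S(c)$ for every renaming $\gamma$ from $(G,S)$ to $(G',S')$.

Let $T$ count the rounds played from a given stage, including the winning round. The \textbf{ECT} is the expectation of $T$. The \textbf{GCT} is the least $t$ with $\Pr[T\le t]=1$, or $\infty$ if there is none. An ECT-optimal protocol for $G$ is \textbf{uniquely ECT-optimal} if every ECT-optimal protocol agrees with it on the stages of $G$ that it reaches.
\end{definition}

In computational problems, games are given by their $0/1$ payoff tables. We reduce from the truth problem for formulas
\[
\Phi=\exists b_1\forall u_1\cdots\exists b_N\forall u_N\,\psi ,
\]
where $\psi$ is a disjunction of terms, each a conjunction of one to three literals on distinct variables. This problem is PSPACE-complete: negate the usual conjunctive version \cite{Sto} and add dummy variables. We may assume that $b_1$ does not occur in $\psi$.

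\section{Optimal coordination times in arbitrary WLC-games}

Both optimal times depend only on the group of the stage. The routine proof of the following theorem is in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:eq}
Let $G$ be a WLC-game, and let $H$ range over the groups $\Gamma(S)$ of its stages. The equations
\begin{align}
e(H)&=1+\min_{f\in\Delta(H)}\ \sum_{p\notin W}f(p)\,e(H_p),\label{eq:e}\\
g(H)&=1+\min_{f\in\Delta(H)}\ \max_{p\notin W,\ f(p)>0} g(H_p)\qquad(\max\emptyset=0)\label{eq:g}
\end{align}
have unique solutions with values in $[0,\infty)$ and $\mathbb N\cup\{\infty\}$, respectively. The numbers $e(\Gamma(S))$ and $g(\Gamma(S))$ are the least ECT and GCT from $S$, both among strategies and among protocols. The values of $e$ are algebraic.

A protocol is ECT-optimal if and only if it uses a minimizer of \eqref{eq:e} at each stage it reaches. Every minimizer at the empty stage is used by some ECT-optimal protocol.
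\end{theorem}

We write $e(S)$ and $g(S)$ for these values, and $e(G)$ and $g(G)$ when $S$ is empty. By the theorem, upper bounds on them can be proved by describing strategies. Finiteness of $g(G)$ has a description without recursion.

\begin{definition}
An \textbf{obstruction} in $G$ is a group $P$ of renamings of $G$ such that no $P$-orbit contains two choices of the same player, and no winning profile is a union of $P$-orbits.
\end{definition}

For two players, an obstruction is generated by a swap $\sigma$ of order two such that no choice $c$ is adjacent to $\sigma c$.

\begin{theorem}\label{thm:finite}
We have $g(G)<\infty$ if and only if $G$ has no obstruction. In that case $g(G)\le\max_i|C_i|$.
\end{theorem}

\begin{proof}
Let $P\le\Gamma(S)$ be an obstruction and let $f\in\Delta(\Gamma(S))$. Take one player from each $P$-orbit of players, and one used choice of each of these players. The $P$-orbits of these choices together form a profile $p$. It is losing, $f(p)>0$, and $P\le\Gamma(Sp)$. By induction, every strategy has arbitrarily long losing plays of positive probability.

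Conversely, suppose there is no obstruction, and let $m=\max_i|C_i|$. For $m-1$ rounds, each player picks uniformly among her unplayed choices, or among all her choices if none remain. Suppose this leads to a stage $S$ without a win. A renaming in $\Gamma(S)$ that maps $C_i$ onto itself fixes every played choice of player $i$. At most one of her choices is unplayed, so it fixes all of $C_i$. Hence no orbit of $\Gamma(S)$ contains two choices of one player. Since $\Gamma(S)$ is not an obstruction, it fixes a winning profile, which can be played in round $m$.
\end{proof}

\begin{corollary}
Coordination can be guaranteed in $\CM^n_m$ if and only if $m$ is not a sum of prime divisors of $n$, repetitions allowed.
\end{corollary}

\begin{proof}
The renamings form the group $\mathrm{Sym}(n)\times\mathrm{Sym}(m)$. If $m$ is such a sum, combine an $n$-cycle of the players with a permutation of the rows whose cycle lengths are the summands. This generates an obstruction.

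Conversely, let $P$ be an obstruction and $Q$ the group it induces on the rows. The stabilizer in $P$ of any player acts trivially on the rows. So $|Q|$ divides the length of every orbit of players, and hence divides $n$. No row is fixed by $Q$, so the length of each orbit of rows is a multiple of a prime divisor of $n$.
\end{proof}

These characterizations give the upper bounds of the main theorem; see Appendix~\ref{app:proofs}.

\begin{proposition}\label{prop:upper}
For games with any number of players, finiteness of $g(G)$ is in coNP, and $g(G)$ can be computed in polynomial space. The value $e(G)$ can be computed with error at most $2^{-k}$ in space polynomial in $k$ and the size of $G$.
\end{proposition}

\section{Games built from tests}

\begin{definition}
A \textbf{test system} $\T$ has finitely many variables. Each variable $v$ has an even number $r_v\ge2$ and a finite $\mathbb F_2$-vector space $F_v$ of \textbf{labels}, possibly $\{0\}$. The \textbf{values} of $v$ are its labels and the symbol $\bot$. The system also has a non-empty set of \textbf{tests}. A test $\tau$ assigns values to a set $\operatorname{dom}\tau$ of one to four variables. Variables that occur in no test are discarded.
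\end{definition}

Put $X_v=[r_v]\times F_v$, and call the sets $\{a\}\times F_v$ its \textbf{blocks}. For $x=(a,\alpha)$ and a label $\varphi$, write $x+\varphi=(a,\alpha+\varphi)$. The \textbf{reading} of two points of $X_v$ is
\[
\langle(a,\alpha),(a',\alpha')\rangle=\begin{cases}\alpha+\alpha'&\text{if }a=a',\\ \bot&\text{if }a\ne a'.\end{cases}
\]
We build an undirected graph, possibly with loops, from four kinds of vertices.
\begin{itemize}
\item For each test $\tau$ there is a separate set $K_\tau=\prod_{v\in\operatorname{dom}\tau}X_v$ of \textbf{main vertices}. Vertices $c,d\in K_\tau$ are adjacent if $\langle c_v,d_v\rangle=\tau(v)$ for all $v\in\operatorname{dom}\tau$.
\item For each variable $v$ and each $x\in X_v$ there is a \textbf{$v$-marker} $(v,x)$.
\item For each $c\in K_\tau$ and $v\in\operatorname{dom}\tau$ there is a \textbf{link}, adjacent to $c$ and to the marker $(v,c_v)$.
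\item Call each $K_\tau$, each set of $v$-markers, and the set of all links a \textbf{sort}. Number the sorts $1,2,\dots$, and attach $j$ new \textbf{leaves} to every vertex of sort $j$.
\end{itemize}
There are no other edges. In the two-player game $G(\T)$, each player chooses from her own copy of the vertex set, and they win if the two vertices are adjacent. The game can be built in time polynomial in the number of tests and $\max_v|X_v|$.

The first lemma gives moves that the players are allowed to make.

\begin{lemma}\label{lem:keep}
Let $S$ be a stage of $G(\T)$, let $\tau$ be a test, and let $U\subseteq\operatorname{dom}\tau$. For each $v\in U$, fix a round of $S$ in which both players chose main vertices having a $v$-coordinate. Let each player pick uniformly among those $c\in K_\tau$ for which, for every $v\in U$, the coordinate $c_v$ equals her own $v$-coordinate in that round. This distribution belongs to $\Delta(\Gamma(S))$.
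\end{lemma}

\begin{proof}
The leaves are exactly the choices of degree one. Counting adjacent leaves shows that every renaming preserves sorts. Two main choices of one player have the same $v$-coordinate exactly when links join them to the same $v$-marker, so renamings preserve this relation. A renaming in $\Gamma(S)$ also preserves each profile of $S$. It therefore preserves the set of choices described.
\end{proof}

We call this move \textbf{playing $\tau$ and keeping the coordinates in $U$}.

We next describe symmetries that the players must respect. For each $v$, take a permutation of $X_v$ of the form $(a,\alpha)\mapsto(\pi(a),\alpha+h(a))$, where $\pi$ permutes $[r_v]$ and $h\colon[r_v]\to F_v$. It preserves readings. Together these permutations act on main vertices, markers and links, and carry the leaves along in a fixed order. We call the resulting graph automorphism \textbf{basic}. Applying it to both copies of the vertex set gives a renaming that preserves the players.

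Let $\rho$ assign a value to every variable. Define a basic automorphism $\theta_\rho$ as follows. If $\rho(v)$ is a label, it acts on $X_v$ by $x\mapsto x+\rho(v)$. If $\rho(v)=\bot$, it acts by $(a,\alpha)\mapsto(r_v+1-a,\alpha)$. Since $r_v$ is even, in both cases
\[
\langle x,\theta_\rho x\rangle=\rho(v)\qquad\text{for all }x\in X_v .
\]
Moreover, $\theta_\rho^2$ is the identity. Let $\sigma_\rho$ be the swap that sends each player's copy of $c$ to the other player's copy of $\theta_\rho c$.

\begin{lemma}\label{lem:swap}
The swap $\sigma_\rho$ fixes every profile $(c,\theta_\rho c)$. This profile is winning if and only if $c\in K_\tau$ for a test $\tau$ that agrees with $\rho$. For every vertex $c$ there is a test $\tau(c)$ such that $\theta_\rho c$ depends only on the values of $\rho$ on $\operatorname{dom}\tau(c)$, and we can take $\tau(c)=\tau$ for $c\in K_\tau$.
\end{lemma}

\begin{proof}
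The first claim holds because $\theta_\rho^2$ is the identity. The second follows from the displayed identity, since there are no edges among markers, among links, or among leaves. For the third, use any test containing $v$ for a $v$-marker, the test of the adjacent main vertex for a link, and the test of the neighbour for a leaf.
\end{proof}

\section{Optimizing guaranteed coordination times}

The \textbf{query game} of $\T$ is played by Prover and Adversary. In each round Prover names a test, and Adversary gives values to those of its variables that have none yet. Prover wins as soon as the test she has just named agrees with the values given. Let $d(\T)$ be the least number of rounds in which she can force a win, or $\infty$ if she cannot.

\begin{theorem}\label{thm:query}
For every test system $\T$ we have $g(G(\T))=d(\T)$.
\end{theorem}

\begin{proof}
The players can simulate Prover. When she names $\tau$, they play $\tau$ and keep the coordinates of all variables met earlier. The readings on the new variables serve as Adversary's answers. The players win exactly when Prover does, so $g(G(\T))\le d(\T)$.

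Conversely, take a strategy with finite GCT $t$. Prover maintains a stage $S$, reached by the strategy with positive probability, such that $\sigma_\rho\in\Gamma(S)$ for every total assignment $\rho$ extending the answers so far. She picks a vertex $c$ used by player 1 at $S$ and names $\tau(c)$. After the answers, the vertex $c'=\theta_\rho c$ is the same for all remaining $\rho$. By invariance under $\sigma_\rho$, player 2 uses $c'$, so the profile $(c,c')$ has positive probability.

If this profile is winning, then Prover has won by Lemma~\ref{lem:swap}. Otherwise she appends it to $S$, which maintains her condition by the same lemma. The strategy cannot lose $t$ times, so Prover wins within $t$ rounds.
\end{proof}

\begin{theorem}\label{thm:gct}
For two-player games, deciding whether $g(G)<\infty$ is coNP-hard. There is also a constant $\delta>0$ such that, given $t$ and a two-player game $G$ with $m$ choices per player, it is PSPACE-hard to distinguish $g(G)\le t$ from $g(G)>m^\delta t$.
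\end{theorem}

\begin{proof}
Take $r_v=2$ throughout. When $F_v=\{0\}$, regard the two values of $v$ as truth values.

We have $d(\T)<\infty$ exactly when every total assignment agrees with some test. Taking the terms of a 3-DNF formula as tests thus reduces the tautology problem to finiteness of $g$.

For the second claim, take a formula $\Phi$ of length $L\ge N+1$, and a power of two $M$ with $2L^3\le M<4L^3$. We use one \emph{record} at level $0$ and $M$ records at each level $1,\dots,N$. A record $R$ at level $i$ has Boolean variables $z(R,1),\dots,z(R,2i)$, intended to hold a position $(b_1,u_1,\dots,b_i,u_i)$ of the evaluation game of $\Phi$. If $i<N$, it also has two pointer variables $y(R,0)$ and $y(R,1)$, with $M$ labels each. Every value of a pointer designates a record of the next level, and every such record is designated by some value.

The tests are all assignments to the variables mentioned that fit one of the following descriptions, where $R$ has level $i$.
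\begin{enumerate}
\item The pointer $y(R,b)$ designates $R'$, and $z(R,j)\ne z(R',j)$ for one specified $j\le2i$.
\item The pointer $y(R,b)$ designates $R'$, and $z(R',2i+1)\ne b$.
\item We have $i=N$, and the bits of $R$ corresponding to the variables of one specified term of $\psi$ make that term true.
\end{enumerate}

Suppose $\Phi$ is true. Prover fixes a winning strategy for $\exists$ and starts at level $0$. At a record $R$ she learns $y(R,b)$, where $b$ is the next move of that strategy, and then all bits of the designated record $R'$. Learning a variable takes at most one round; a discarded bit does not occur in $\psi$ and can be ignored. If a test of the first two kinds now holds, she names it. Otherwise $R'$ continues the position according to her strategy, and she moves to $R'$. At level $N$ a test of the third kind holds. Hence
\[
d(\T)\le1+\sum_{i=1}^N(2i+1)=(N+1)^2\le L^2.
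\]

Suppose $\Phi$ is false. Adversary fixes a winning strategy for $\forall$ and fills records with positions consistent with it. When a test is named, he first fills, with arbitrary such positions, the unfilled records whose variables occur in the test. He answers bits according to these positions. If the test contains an unanswered pointer $y(R,b)$, he lets it designate an unfilled record. He fills that record with the position of $R$, extended by $b$ and the reply of $\forall$.

No test ever agrees with his answers. Each round fills at most two records of any level, so he can continue for $M/2$ rounds. Hence $d(\T)>L^3$.

The game $G(\T)$ is built in polynomial time, so $m\le L^{1/\delta}$ for a constant $\delta>0$. The claim follows from Theorem~\ref{thm:query} with $t=L^2$.
\end{proof}

\section{Optimizing expected coordination times}

We begin with a property of optimal play. By a \emph{minimizer at $S$} we mean a minimizer of \eqref{eq:e} for $H=\Gamma(S)$.

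\begin{lemma}\label{lem:kkt}
Let $S$ be a stage of a two-player game such that $\Gamma(S)$ contains a swap, and let $f$ be a minimizer at $S$. Then every used choice loses against the other player's distribution with probability at most $e(S)-1$.
\end{lemma}

\begin{proof}
For $f_1,f_2\in\Delta(\Gamma(S))$, put
\[
Q(f_1,f_2)=\sum_{p=(c,d)\notin W}f_1(c)f_2(d)\,e(Sp).
\]
The swap shows that $Q$ is symmetric. Let $O$ be the orbit of a used choice. It meets both $C_1$ and $C_2$. Let $h\in\Delta(\Gamma(S))$ be uniform on each of these two parts.

Since $f$ is positive on $O$, the function $f+s(h-f)$ belongs to $\Delta(\Gamma(S))$ for all small $s$ of either sign. Differentiating at the minimum $s=0$ gives $Q(h,f)=Q(f,f)=e(S)-1$. All choices in $O$ have the same losing probability against $f$. That probability is at most $Q(h,f)$, because $e\ge1$.
\end{proof}

This already yields the unconditional example.

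\begin{proposition}\label{prop:radical}
There is a two-player WLC-game whose optimal ECT is not expressible by radicals.
\end{proposition}

\begin{proof}
Take the complete $5$-partite graph with parts of sizes $1,\dots,5$. Number its vertices $1,\dots,15$ and attach $j$ leaves to vertex $j$. The players each choose a vertex and win if these are adjacent. Exchanging the two copies of every vertex is a swap. Every renaming either fixes all non-leaves or exchanges the two copies of each non-leaf.

Write $e(G)=1+t$. Repeated uniform play on a $5$-clique gives $t\le1/4$. If a minimizer used a leaf, then by Lemma~\ref{lem:kkt} its neighbour would have probability at least $3/4$. That neighbour would lose against its own copy with probability at least $3/4$, contradicting the lemma.

So both players use a distribution $x$ on the $15$ non-leaves, and every such $x$ is allowed. Choosing the same vertex leaves the group unchanged. Choosing different vertices of one part destroys all swaps, and the players then win in one more round. If $y_k$ is the mass of the part of size $k$, equation \eqref{eq:e} becomes
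\[
t=\min_x\Bigl(\sum_ky_k^2+t\sum_cx_c^2\Bigr)=\min_y\sum_{k=1}^5\Bigl(1+\frac tk\Bigr)y_k^2=\Bigl(\sum_{k=1}^5\frac k{k+t}\Bigr)^{-1}.
\]
Thus $t\approx0.2193$ is a root of $14t^5+155t^4+590t^3+871t^2+326t-120$. This polynomial is irreducible and has Galois group $\mathrm{Sym}(5)$; see Appendix~\ref{app:galois}.
\end{proof}

We now turn to the main reduction. Given $\Phi$, put $r_i=2i+8$ for $0\le i\le N$. At each level $i=1,\dots,N$, the system $\T_\Phi$ has two variables $v_{i,0}$ and $v_{i,1}$, each with $r_i$ blocks and labels $\{0,1\}$. The choice between them will represent $b_i$, and the reading will represent $u_i$. The tests are as follows.
\begin{itemize}
\item \textbf{Start tests:} $\{v_{1,b}=\bot\}$ for $b\in\{0,1\}$.
\item \textbf{Step tests:} $\{v_{i,b}=u,\ v_{i+1,b'}=\bot\}$ for $1\le i<N$ and $b,b',u\in\{0,1\}$.
\item \textbf{Final tests:} for each term of $\psi$, let $I$ consist of $N$ and the indices of the variables in the term. Include $\{v_{i,b_i}=u_i: i\in I\}$ for all bits $(b_i,u_i)_{i\in I}$ that make the term true.
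\end{itemize}
The larger system $\T^*_\Phi$ has a third variable $v_{i,*}$ at each level, with $r_i$ blocks and the single label $0$. Its additional tests are the start test $\{v_{1,*}=\bot\}$, the step tests $\{v_{i,*}=0,\ v_{i+1,*}=\bot\}$, and the final test $\{v_{N,*}=0\}$. Both games can be built in polynomial time, and the next definition and two lemmas apply to both.

\begin{definition}
A stage $S$ of length $i\le N$ is \textbf{regular}, with \textbf{trace} $(w_1=u_1,\dots,w_i=u_i)$, if the following hold for every $j\le i$.
\begin{enumerate}
\item The variable $w_j$ has level $j$, and $u_j$ is one of its labels.
\item Both choices of round $j$ lie in $K_\tau$, where $\tau$ is the start test $\{w_1=\bot\}$ if $j=1$, and the step test $\{w_{j-1}=u_{j-1},\ w_j=\bot\}$ otherwise.
\item All $w_j$-coordinates played in $S$ lie in one block, the \textbf{touched block} of $w_j$. In each round where they occur, their reading is $u_j$.
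\end{enumerate}
For $i<N$, a \textbf{next test} is a start test if $i=0$, and a step test containing the condition $w_i=u_i$ if $i>0$.
\end{definition}

Suppose that at a regular stage with $i<N$ the players play a next test, keeping the $w_i$-coordinates if $i>0$. They lose with probability $1/r_{i+1}$. Since the groups only shrink, they may repeat this distribution forever. Therefore
\begin{equation}\label{eq:small}
e(S)-1\le\frac1{r_{i+1}-1}<\frac1{r_i}\qquad(i<N).
\end{equation}
The next lemma shows that this small margin rules out every other kind of move.

\begin{lemma}\label{lem:forced}
Let $S$ be regular of length $i\le N$, with $e(S)-1<1/r_i$, and let $f$ be a minimizer at $S$. Then:
\begin{enumerate}
\item[(a)] All used vertices lie in a single set $K_\tau$.
\item[(b)] Every condition $v=\varphi$ of $\tau$ with $\varphi\ne\bot$ occurs in the trace. Both players' $v$-coordinates are constant, lie in the touched block, and have reading $\varphi$.
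\item[(c)] If $\tau$ has a condition $v=\bot$, then $v$ has level $i+1$, and both players' $v$-coordinates are uniform on $X_v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\varepsilon=e(S)-1<1/8$. Extend the trace to a total assignment $\rho$ by giving all other variables the label $0$. Every profile of $S$ has the form $(c,\theta_\rho c)$, so $\sigma_\rho\in\Gamma(S)$. Thus Lemma~\ref{lem:kkt} applies, and the distribution of player 2 is the image of that of player 1 under $\theta_\rho$. Also, $f$ is invariant under every basic automorphism that fixes the touched blocks pointwise.

(a) Both players give the same mass to the markers, and markers lose against markers. By Lemma~\ref{lem:kkt} this mass is at most $\varepsilon$. The same holds for links and for leaves, so the non-main vertices have mass at most $3\varepsilon$.

Suppose a non-main vertex is used. It wins with probability at least $1-\varepsilon$ and has at most one main neighbour. So some main vertex has probability at least $1-4\varepsilon>1/2$. By the swap, each player then has a choice of probability greater than $1/2$. The profile of these two choices is fixed by $\Gamma(S)$, and it is winning by Lemma~\ref{lem:kkt}. Hence $e(S)=1$ and $\varepsilon=0$. But then no non-main vertex is used, a contradiction.

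If two sets $K_\tau$ had positive mass, one of them would have mass at most $1/2$. Its used vertices would lose with probability at least $1/2$, which is impossible.

(b) Let $c$ be used by player 1. It wins with probability greater than $1/2$, so the $v$-coordinate of player 2 equals $c_v+\varphi$ with probability greater than $1/2$. At most one point has this property. Hence $c_v$ is the same point $x$ for all used $c$.

By invariance, $x$ is fixed by every basic automorphism fixing the touched blocks pointwise. Any untouched block can be exchanged with another untouched block. So $v=w_j$ for some $j\le i$, and $x$ lies in its touched block. The coordinate of player 2 is then always $\theta_\rho x=x+u_j$, which gives $\varphi=u_j$.

(c) Let $v$ have level $j$. The test $\tau$ is a start or step test, so (b) gives $j\le i+1$. The map $\theta_\rho$ preserves every block. Hence the blocks of the two players' $v$-coordinates are independent and identically distributed. They coincide with probability at least $1/r_j$, and then the players lose. Thus $1/r_j\le\varepsilon<1/r_i$, so $j=i+1$. No block of $v$ is touched, and invariance under basic automorphisms gives uniformity.
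\end{proof}

Call a trace of length $N$ \textbf{successful} if it contains all conditions of a final test. Call a shorter trace successful if it has a next test, with condition $v=\bot$, such that appending $v=u$ gives a successful trace for every label $u$ of $v$.

This recursion is the evaluation game of $\Phi$. In $\T_\Phi$, the empty trace is successful exactly when $\Phi$ is true. In $\T^*_\Phi$, every trace consisting of starred variables, including the empty one, is successful. Define
\[
\lambda_N=1,\quad\lambda_i=1+\frac{\lambda_{i+1}}{r_{i+1}},\qquad\quad
\eta_N=\frac1{r_N},\quad\eta_i=\frac{\eta_{i+1}}{2r_{i+1}}.
\]

\begin{lemma}\label{lem:value}
Let $S$ be regular of length $i$. If its trace is successful, then $e(S)=\lambda_i$. Otherwise $e(S)\ge\lambda_i+\eta_i$.
\end{lemma}

\begin{proof}
We use downward induction on $i$. Let $i=N$. If the trace contains a final test, then playing that test and keeping all its coordinates wins at once. If it does not, then no test satisfies (b) and (c) of Lemma~\ref{lem:forced}. The hypothesis of that lemma must therefore fail, so $e(S)\ge1+1/r_N$.

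Let $i<N$. By \eqref{eq:small}, Lemma~\ref{lem:forced} applies to every minimizer. Final tests contain a condition at level $N$, so the test $\tau$ of the lemma is a next test. Let $v=\bot$ be its condition at level $i+1$.

Under any distribution satisfying (a)--(c) for this $\tau$, the players lose exactly when their $v$-coordinates share a block. The resulting stage is regular, with $v=u$ appended to the trace. Each label $u$ occurs with probability $1/(r_{i+1}|F_v|)\ge1/(2r_{i+1})$. By induction, this distribution gives the value $\lambda_i$ in \eqref{eq:e} if all these traces are successful, and at least $\lambda_i+\eta_i$ otherwise. By Lemma~\ref{lem:keep}, such a distribution is available for every next test. The claim follows.
\end{proof}

\begin{theorem}\label{thm:ect}
The following problems are PSPACE-hard for two-player WLC-games $G$.
\begin{enumerate}
\item[(i)] Given $G$, a rational $\lambda$, and $k$ in unary, distinguish $e(G)=\lambda$ from $e(G)\ge\lambda+2^{-k}$.
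\item[(ii)] Decide whether some ECT-optimal protocol uses a given choice in round one.
\item[(iii)] Decide whether $G$ has a uniquely ECT-optimal protocol.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:value}, the game $G(\T_\Phi)$ has optimal ECT $\lambda_0$ if $\Phi$ is true, and at least $\lambda_0+\eta_0$ if $\Phi$ is false. Since $\eta_0\ge(2r_N)^{-N-1}$, this proves (i).

Now consider $G(\T^*_\Phi)$, whose optimal ECT is always $\lambda_0$. By Lemma~\ref{lem:forced} and the proof of Lemma~\ref{lem:value}, the minimizers at the empty stage are exactly the uniform distributions on $K_\tau$ for those start tests $\tau$ that lead only to successful traces. The test $\{v_{1,*}=\bot\}$ always qualifies. As $b_1$ does not occur in $\psi$, each of the other two start tests qualifies exactly when $\Phi$ is true. With Theorem~\ref{thm:eq}, this proves (ii). It also shows that no protocol is uniquely optimal when $\Phi$ is true.

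If $\Phi$ is false, the first move is forced, and a failure leads to a regular stage with a starred trace. At every such stage Lemma~\ref{lem:forced} applies, by \eqref{eq:small} if $i<N$, and because $e(S)=1$ if $i=N$. Only one test satisfies (b) and (c) there, and the touched block of a starred variable is a single point. So the lemma determines the minimizer completely, and a further failure again gives a regular stage with a starred trace. The optimal protocol is therefore unique. Since PSPACE is closed under complement, (iii) follows.
\end{proof}

Proposition~\ref{prop:upper} and Theorems~\ref{thm:gct} and~\ref{thm:ect} together prove the theorem of the introduction. Since every second-order definable class of finite structures lies in PH \cite{Sto}, we also obtain the following.

\begin{corollary}\label{cor:so}
Unless $\mathrm{PH}=\mathrm{PSPACE}$, no second-order sentence defines, among two-player WLC-games, those having a uniquely ECT-optimal protocol.
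\end{corollary}

\section{The hardest two-player games for guaranteed coordination}

It is proved in \cite{KR} that $g(\CM_m)=\lceil m/2\rceil$ for odd $m$. We show that no two-player game of this size has a greater finite value.

\begin{theorem}\label{thm:half}
Among two-player WLC-games with at most $m$ choices per player, the greatest finite optimal GCT is $\lceil m/2\rceil$.
\end{theorem}

\begin{proof}
The value is attained by $\CM_m$ for odd $m$ and by $\CM_{m-1}$ for even $m$. For the upper bound, let $g(G)<\infty$.

If $m\le2$, then $G$ is not $\CM_2$, so some choice is adjacent to all choices of the other player. The players win at once if everyone who has such choices picks among them. Assume from now on that $m\ge3$.

At a non-empty stage without a swap, the players win in one round: player 1 repeats her last choice, and player 2 picks uniformly among its neighbours. In particular, $g(G)\le2\le\lceil m/2\rceil$ if $G$ has no swap.

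Consider a stage $S$ with a swap, and let $k(S)$ be the number of orbits of $\Gamma(S)$ on $A$. Each orbit $O$ has two \emph{halves} $O\cap C_1$ and $O\cap C_2$ of equal size. They are orbits of the player-preserving subgroup, and the graph between them is regular. If this graph is complete for some $O$, the players win in the next round. Suppose there is no such orbit. Call $O$ \emph{inert} if both of the following hold.
\begin{enumerate}
\item[(a)] For every other orbit $O'$, either all or none of the profiles with one entry in $O$ and one in $O'$ are winning.
\item[(b)] The graph inside $O$ has degree $0$ or $|O|/2-1$.
\end{enumerate}
By transitivity, (a) holds for $O$ and $O'$ as soon as one element of $O$ is adjacent to all or none of the opposite half of $O'$. In particular, orbits of size two are inert.

\emph{Some orbit is not inert.} Otherwise, use (b) to match the halves of each orbit along non-edges. Exchanging all matched pairs preserves the edges inside each orbit, and by (a) also those between orbits. It generates an obstruction, contrary to Theorem~\ref{thm:finite}.

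\emph{We have $k(S)\le m-2$.} Otherwise all orbits have size two, except perhaps one of size four. That orbit satisfies (a) because all the others do. It satisfies (b) because it is not complete. So all orbits would be inert.

Let the players choose uniformly from a non-inert orbit $O$. Suppose they lose with $p=(c,d)$ and that $\Gamma(Sp)$ still contains a swap.

\emph{Then $k(Sp)\ge k(S)+2$.} The set $\{c,d\}$ is a new orbit. If the number of orbits rose by only one, then $O\setminus\{c,d\}$ and all old orbits other than $O$ would be orbits of $\Gamma(Sp)$. The player-preserving subgroup of $\Gamma(Sp)$ fixes $c$, so $c$ would be adjacent to all or none of the opposite half of each of them. Since $c$ is not adjacent to $d$, the orbit $O$ would be inert.

The players make such moves as long as there is a swap and no complete orbit. If they make one in round $j$, then $1+2(j-1)\le m-2$, so $j\le\lfloor(m-1)/2\rfloor$. They win at the latest in the round after the last such move. Hence $g(G)\le\lfloor(m-1)/2\rfloor+1=\lceil m/2\rceil$.
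\end{proof}

\section{Conclusion}

The optimal coordination times of every WLC-game are determined by a recursion over its groups of symmetries, and this recursion can be evaluated in polynomial space, to any precision given in unary. Already for two players the resulting problems are PSPACE-hard, and so is deciding uniqueness of the ECT-optimal protocol. We have not determined whether uniqueness, or the exact comparison of $e(G)$ with a rational number, lies in PSPACE. Our hard games for the ECT also have unbounded degree, and it would be interesting to know whether the hardness persists for games of bounded degree.

\appendix

\section{Appendix: Remaining proofs}\label{app:proofs}

Throughout this appendix, $B=\prod_i|C_i|$. Uniform play wins each round with probability at least $1/B$.

\begin{proof}[Proof of Theorem~\ref{thm:eq}]
Put $e_0=0$, and define $e_{k+1}$ by the right-hand side of \eqref{eq:e} with $e_k$ in place of $e$. By induction, $e_k(\Gamma(S))$ is the least expectation of $\min(T,k)$ among strategies started at $S$. These values increase with $k$ and are at most $B$. There are finitely many groups, so their limit solves \eqref{eq:e}.

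Let $e$ be any non-negative real solution. For a strategy started at $S$, let $S_k$ be the stage after $k$ further losing rounds. Iterating \eqref{eq:e} gives
\[
e(S)\le\mathbb E\min(T,k)+\mathbb E\bigl[\mathbf 1_{T>k}\,e(S_k)\bigr].
\]
The difference between the two sides is non-decreasing in $k$. It vanishes for all $k$ exactly when the strategy uses minimizers at all stages it reaches, and in that case the ECT is finite. Whenever the ECT is finite, the last term tends to zero. Hence $e(S)$ is the least ECT, and it is attained precisely by these strategies. This also proves uniqueness. The solution is thus first-order definable in the real field without parameters, so its values are algebraic by Tarski's quantifier elimination.

The least GCT from $S$ among strategies depends only on $\Gamma(S)$, since this group determines the allowed distributions and the later groups. Considering the first round shows that it satisfies \eqref{eq:g}. Let $g$ be any solution of \eqref{eq:g}. Under its minimizers, a finite value of $g$ drops in every losing round, so the least GCT is at most $g$. Conversely, induction on $t$ shows that $g(S)\le t$ whenever some strategy has GCT at most $t$ from $S$.

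It remains to obtain protocols. Choose one stage from each class of stages under renamings, choose any minimizer $f$ there, and transport $f$ along renamings. This is well defined because $f$ is invariant under the group of the chosen stage. Renamings preserve the optimal values, so the resulting protocol uses minimizers everywhere. The construction works for either equation.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
An obstruction has a generating set of at most $|A|^2$ permutations. In polynomial time one can check that they are renamings, compute the orbits, and verify the two defining conditions. So finiteness of $g(G)$ is in coNP by Theorem~\ref{thm:finite}.

The orbits of $\Gamma(S)$ can be found in polynomial space by running through all permutations of $A$. Equation \eqref{eq:g} depends only on the support of $f$, which can be any union of orbits meeting every $C_i$. A finite $g(G)$ is at most $|A|$. So a depth-first evaluation to depth $|A|$ computes $g(G)$ in polynomial space.

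For the ECT, let $h=2Bj$, and follow the minimizers defining $e_h,e_{h-1},\dots,e_1$. All these values are at most $B$. By Markov's inequality, each successive period of $2B$ rounds is lost entirely with conditional probability at most $1/2$. Continuing with uniform play after round $h$ shows that
\[
e_h\le e\le e_h+B2^{-j}.
\]

Evaluate $e_h$ depth first. At each stage, enumerate the $f\in\Delta(\Gamma(S))$ whose values are multiples of $2^{-\ell}/|A|!$, and round the minimum to $\ell$ binary places. The set $\Delta(\Gamma(S))$ is a product of simplices of orbit weights. Rounding these weights shows that each of its points is within $|A|2^{-\ell}$, in every coordinate, of an enumerated one. Each level of the recursion therefore adds an error of at most $(B|A|^2+1)2^{-\ell}$. Errors from deeper levels are not amplified, since $\sum_{p\notin W}f(p)\le1$. Values of $j$ and $\ell$ polynomial in $k$ and the size of $G$ give total error at most $2^{-k}$, and the computation uses polynomial space.
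\end{proof}

\section{Appendix: The Galois group in Proposition~\ref{prop:radical}}\label{app:galois}

Let $P(t)=14t^5+155t^4+590t^3+871t^2+326t-120$. Modulo $5$ we have $P=-t(t^4-t-1)$, and the quartic factor is irreducible. So over $\mathbb Q$, either $P$ is irreducible or it has a linear factor. Modulo $11$, the values $P(0),\dots,P(10)$ are
\[
1,\ 10,\ 4,\ 5,\ 9,\ 5,\ 5,\ 8,\ 8,\ 2,\ 9.
\]
None is zero, and $11$ does not divide the leading coefficient, so there is no linear factor. Hence $P$ is irreducible.

Modulo $3$ we have $P=2t(t-1)(t+1)(t^2+t+2)$, with distinct irreducible factors. By Dedekind's theorem, the Galois group contains a transposition. A transitive subgroup of $\mathrm{Sym}(5)$ containing a transposition is $\mathrm{Sym}(5)$, which is not solvable.

\end{document}
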